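\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\vdelta}{\bm{\delta}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vg}{\bm{g}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Proof for Personalized Online\\ Federated Learning with Multiple Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The POF-MKL algorithm of Ghari and Shen lets clients learn their own mixtures of kernels online while they share random feature (RF) models through a server. Its main guarantee bounds the regret of the server against the best kernel predictor in hindsight. The known proof relies on uniform convergence of random features, which is established by a covering argument. The present paper gives a short, self-contained proof that does not need uniform convergence. The regret depends only on a weighted average of kernel errors, and one application of Markov's inequality to $\cosh(\cdot)-1$ controls this average. Every term and constant of the regret bound is retained, and the failure probability becomes smaller and independent of the input dimension. Three conventions that the original proof uses implicitly are written into the statement, and examples show that the bound is false without any one of them.
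\end{abstract}

\section{Introduction}
Online multi-kernel learning (MKL) predicts a stream of labels by combining predictors built from a dictionary of kernels. Random features \cite{Rahimi2007} give each predictor a fixed number of parameters \cite{Lu2016,Shen2019}, which suits federated learning under a communication budget. In the personalized online federated MKL algorithm (POF-MKL) of Ghari and Shen \cite{Ghari2022}, every client keeps private mixture weights and uploads updates for a random subset of the kernels. An analysis of this algorithm has to account for three sources of regret:\\
\textbf{Kernel Combination:} A client does not know beforehand which kernel is best.\\
\textbf{Sampled Updates:} The server sees only an importance-weighted sample of the gradients.\\
\textbf{RF Approximation:} The learner uses finitely many features, while the comparator uses the exact kernel.

The first two are covered by textbook calculations for exponential weights \cite{Freund1997,Cesa2006} and for gradient descent with unbiased gradients \cite{Zinkevich2003,Flaxman2005}. For the third, \cite{Ghari2022} follows \cite{Lu2016,Shen2019} and cites the uniform approximation theorem of Rahimi and Recht \cite[Claim 1]{Rahimi2007}. This is the heaviest part of the argument. It requires a net of the input differences, a bound on the size of the net, Hoeffding's inequality with a union bound, an estimate of a random Lipschitz constant, and an optimization of the radius of the net.

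The present paper dispenses with all of these steps. The RF term in the regret is bounded by an \emph{average} of pointwise kernel errors. By Jensen's inequality, a bound on a convex moment of one error holds for the average as well, however many errors are averaged. The contributions are the following:\\
\textbf{c1.} The client and server regret bounds of \cite{Ghari2022} are proved using only convexity, Markov's inequality and elementary estimates of the exponential function (Theorems \ref{th:client} and \ref{th:server});\\
\textbf{c2.} The same proof yields a smaller failure probability, which does not involve the input dimension and remains useful when the second Fourier moment is infinite (Lemma \ref{lem:avg});\\
\textbf{c3.} The conventions needed for the server bound are identified and shown to be necessary (Section \ref{sec:examples}).

\section{Problem Statement and Preliminaries}
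Write $[n]=\{1,\ldots,n\}$. In round $t\in[T]$, client $k\in[K]$ receives $\vx_{k,t}\in\sR^d$, predicts $\hat y_{k,t}$, and incurs the loss $\gL(\hat y_{k,t},y_{k,t})$. As in the analysis of \cite{Ghari2022}, the loss is a function of the prediction and the label, and the data are an arbitrary fixed sequence.

The dictionary contains $N$ kernels $\kappa_1,\ldots,\kappa_N$. The RF construction starts from the representation
\begin{align}
\kappa_i(\vx,\vx')=\kappa_i(\vx-\vx')=\E_{\vrho\sim\pi_i}\cos\big(\vrho^\top(\vx-\vx')\big), \label{eq:kernel}
\end{align}
where the probability measure $\pi_i$ is the Fourier transform of $\kappa_i$. Its second moment is $\sigma_i^2=\E_{\vrho\sim\pi_i}\|\vrho\|^2\in[0,\infty]$. Independent samples $\vrho_{i,1},\ldots,\vrho_{i,D}$ from $\pi_i$ define the features
\begin{align*}
\vz_i(\vx)=\frac{1}{\sqrt D}\big[\sin(\vrho_{i,1}^\top\vx),\ldots,\sin(\vrho_{i,D}^\top\vx),\cos(\vrho_{i,1}^\top\vx),\ldots,\cos(\vrho_{i,D}^\top\vx)\big]^\top .
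\end{align*}
The subtraction formula for the cosine gives
\begin{align}
\vz_i(\vx)^\top\vz_i(\vx')=\frac1D\sum_{j=1}^D\cos\big(\vrho_{i,j}^\top(\vx-\vx')\big),\qquad \|\vz_i(\vx)\|=1. \label{eq:inner}
\end{align}

Let $f_i^*(\vx)=\sum_{t,k}\alpha^*_{ik,t}\kappa_i(\vx-\vx_{k,t})$ minimize the total loss $\sum_{t,k}\gL(f(\vx_{k,t}),y_{k,t})$ over the reproducing kernel Hilbert space of $\kappa_i$. Let $i^*$ be an index for which this minimum is smallest, and put
\begin{align}
f^*=f^*_{i^*},\qquad C=\max_{i\in[N]}\sum_{t=1}^T\sum_{k=1}^K|\alpha^*_{ik,t}|. \label{eq:C}
\end{align}
These quantities do not depend on the random features or on the random choices of the algorithm.

\section{Personalized Online Federated Multi-Kernel Learning}
This section recalls the algorithm of \cite{Ghari2022}, states its two guarantees, and compares the new proof with earlier ones.

\subsection{Algorithm}
Abbreviate $\ell_{ik,t}(\vtheta)=\gL(\vtheta^\top\vz_i(\vx_{k,t}),y_{k,t})$, and fix learning rates $\eta,\eta_1,\ldots,\eta_K>0$. The server holds parameters $\vtheta_{i,t}\in\sR^{2D}$ with $\vtheta_{i,1}=\bm 0$. Client $k$ holds weights $w_{ik,t}$ with $w_{ik,1}=1$, whose sum over $i$ is denoted by $W_{k,t}$. The client predicts and reweights according to
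\begin{align}
\hat y_{k,t}=\sum_{i=1}^N\frac{w_{ik,t}}{W_{k,t}}\,\vtheta_{i,t}^\top\vz_i(\vx_{k,t}),\qquad
w_{ik,t+1}=w_{ik,t}\exp\big(-\eta_k\ell_{ik,t}(\vtheta_{i,t})\big). \label{eq:hedge}
\end{align}
To limit communication, the client orders the kernels by decreasing $w_{ik,t}$ and cuts the list into $m=\lceil N/M\rceil$ bins of size $M$, the last of which may be smaller. It draws one bin $\gS_{k,t}$, giving bin $\mathcal B$ the probability $(1-\xi_k)\sum_{i\in\mathcal B}w_{ik,t}/W_{k,t}+\xi_k/m$, where $0<\xi_k\le1$. Let $p_{ik,t}\ge\xi_k/m$ be the resulting probability that $i\in\gS_{k,t}$, given the features and the earlier rounds. Only the kernels in $\gS_{k,t}$ are uploaded, and the server sets
\begin{align}
\vtheta_{i,t+1}=\vtheta_{i,t}-\eta\,\vg_{i,t},\qquad
\vg_{i,t}=\frac1K\sum_{k=1}^K\frac{\bm 1_{i\in\gS_{k,t}}}{p_{ik,t}}\,\nabla\ell_{ik,t}(\vtheta_{i,t}). \label{eq:ogd}
\end{align}

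\subsection{Regret Analysis}
The regrets of client $k$ and of the server are
\begin{align*}
\gR_{k,T}&=\sum_{t=1}^T\gL(\hat y_{k,t},y_{k,t})-\min_{i\in[N]}\sum_{t=1}^T\ell_{ik,t}(\vtheta_{i,t}),\\
\gR_{s,T}&=\sum_{t=1}^T\sum_{k=1}^K\Big(\gL(\hat y_{k,t},y_{k,t})-\gL(f^*(\vx_{k,t}),y_{k,t})\Big).
\end{align*}
The assumptions are those used in \cite{Ghari2022}, and they are imposed for all $i$, $k$ and $t$.

\medskip\noindent
\textbf{(as1)} The function $\ell_{ik,t}$ is convex.\\
\textbf{(as2)} The bounds $0\le\ell_{ik,t}(\vtheta)\le1$ and $\|\nabla\ell_{ik,t}(\vtheta)\|\le L$ hold for $\|\vtheta\|\le C$ and at the iterate $\vtheta=\vtheta_{i,t}$. In addition, $\|\vx_{k,t}\|\le1$.\\
\textbf{(as3)} The kernel $\kappa_i$ is shift-invariant and normalized by $\kappa_i(\bm0)=1$, with the representation \eqref{eq:kernel}.

\medskip\noindent
Since $\vz_i(\vx_{k,t})$ is a unit vector, $\gL(u,y_{k,t})=\ell_{ik,t}(u\,\vz_i(\vx_{k,t}))$ for all real $u$. Hence (as1) and (as2) imply that
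\begin{align}
u\mapsto\gL(u,y_{k,t})\quad\text{is convex on $\sR$ and $L$-Lipschitz on $[-C,C]$.} \label{eq:scalar}
\end{align}

The first result is the client bound \cite[Theorem 1]{Ghari2022}. It is proved in Appendix \ref{app:client}.

\begin{theorem}\label{th:client}
Assume (as1)--(as3). For every client $k$ and every outcome of the features and the sampled bins,
\begin{align*}
\gR_{k,T}\le\frac{\ln N}{\eta_k}+\frac{\eta_k}{2}T .
\end{align*}
\end{theorem}

The main result is the server bound \cite[Theorem 2]{Ghari2022}, which is proved in Appendix \ref{app:server}. Let $\E_{\gS}$ denote expectation over the sampled bins with the features held fixed.

\begin{theorem}\label{th:server}
Assume (as1)--(as3) and let $\epsilon>0$. Then
\begin{align}
\E_{\gS}[\gR_{s,T}]\le\frac{KC^2}{2\eta}+\frac\eta2\sum_{t=1}^T\sum_{k=1}^K\E_{\gS}\!\left[\frac{L^2}{p_{i^*k,t}}\right]+\sum_{k=1}^K\left(\frac{\ln N}{\eta_k}+\frac{\eta_k}{2}T\right)+\epsilon LKTC \label{eq:main}
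\end{align}
with probability at least $1-\gamma$ over the features, where
\begin{align}
\gamma=\frac{32\min\{1,4\sigma_{i^*}^2\}}{D\epsilon^2}\exp\left(-\frac{D\epsilon^2}{8}\right)
\;\le\;2^8\left(\frac{\sigma_{i^*}}{\epsilon}\right)^2\exp\left(-\frac{D\epsilon^2}{4(d+2)}\right). \label{eq:prob}
\end{align}
\end{theorem}

The last expression in \eqref{eq:prob} is the failure probability stated in \cite{Ghari2022}. Choosing $\xi_k=1$, $\eta=1/\sqrt{mT}$ and $\eta_k=\epsilon=1/\sqrt T$ gives the rate $\gO(\sqrt T)$ obtained there. For this $\epsilon$, a failure probability of at most $\gamma_0$ is now ensured by $D\ge 8T\max\{4,\ln(1/\gamma_0)\}$. The earlier expression requires $D\ge4(d+2)T\ln(2^8\sigma_{i^*}^2T/\gamma_0)$.

\medskip\noindent
\textbf{Comparison with the statement in \cite{Ghari2022}.} Theorem \ref{th:server} spells out three conventions that are absent from the printed statement but are used in its proof. i) The bound is in expectation over the bins. The proof of \cite[Lemma 3]{Ghari2022} takes this expectation and then drops it from the notation. ii) The constant $C$ is a sum of absolute values. It is printed without them, but is used as an upper bound on $\sum_{t,k}|\alpha^*_{ik,t}|$. iii) The bounds in (as2) hold at the iterates. The original proof applies them there, although \eqref{eq:ogd} has no projection onto the ball. Section \ref{sec:examples} shows that each convention is needed for the bound to be true.

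\medskip\noindent
\textbf{Comparison with the proof in \cite{Ghari2022}.} The division of the regret into three parts and the choice of the RF comparator are taken from \cite{Lu2016,Shen2019,Ghari2022}. The two online parts are the classical arguments of \cite{Freund1997,Cesa2006} and \cite{Zinkevich2003,Flaxman2005}, and no novelty is claimed for them. The simplification is that the uniform approximation theorem, together with its proof, is replaced by the scalar calculation in Lemma \ref{lem:avg}. The appendices below contain eight displayed formulas and cite no concentration result. The original proofs contain about thirty, in addition to the cited theorem. Unlike uniform approximation, the good event in Lemma \ref{lem:avg} depends on the data. This suffices because Theorem \ref{th:server} concerns a given data sequence, which already enters its failure probability through $i^*$.

\medskip\noindent
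\textbf{Comparison with other RF analyses.} Measuring RF errors on average is an established idea. Rahimi and Recht \cite{Rahimi2008} and Sutherland and Schneider \cite[Section 2.3]{Sutherland2015} obtain dimension-free $L^2$ bounds from McDiarmid's inequality. Their tails lack the factor $\sigma_{i^*}^2$, so they do not by themselves give \eqref{eq:prob} for small $\sigma_{i^*}$. A variance calculation, as used by Rokhlin and Gurtovaya \cite{Rokhlin2025} for expected regret, gives no exponential tail. A union bound over pairs of data points introduces a factor of order $(KT)^2$. Li et al.\ \cite{Li2024} improve on the regret of POF-MKL, but with a different algorithm. In Lemma \ref{lem:avg}, the function $\cosh(\cdot)-1$ meets all three needs. Its convexity handles the average, its quadratic behavior at zero keeps the factor $\sigma_{i^*}^2$, and its growth gives the exponential tail. The use of $\cosh$ in tail bounds is familiar from Pinelis \cite{Pinelis1994}. The device of making the test function vanish at zero, so that a variance factor survives, is borrowed from the matrix inequalities of Hsu, Kakade and Zhang \cite{Hsu2012} and Minsker \cite{Minsker2017}.

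\section{Examples}\label{sec:examples}
The following examples justify the three conventions and play no role in the proofs. In all of them $K=M=\xi_1=L=1$, the kernels are Gaussian, and every input is $\bm0$. Then $\vtheta_{i,t}=u_{i,t}\vz_i(\bm0)$ for scalars $u_{i,t}$, and the regret does not depend on the features or on $D$. Both failure probabilities in \eqref{eq:prob} vanish as $D\to\infty$, so a violation with any positive probability is a counterexample. Unless stated otherwise, $\gL(u,y)=(u-y)^2/4$.

\medskip\noindent
\textbf{Expectation over the bins.} Take $N=2$ and $\eta=\eta_1=\epsilon=1/\sqrt T$, with $T$ divisible by $3$, and repeat the labels $1,1,-1$. The best prediction is $1/3$, with total loss $2T/9$, and one can take $C=1/3$. Each kernel is drawn with probability $1/2$, and the drawn kernel moves from $u$ to $(1-\eta)u+\eta y$. Thus $|u_{i,t}|\le1$, the assumptions hold, and the right side of \eqref{eq:main} is $\gO(\sqrt T)$.

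With probability $2^{-T}$, the first kernel is drawn exactly when the label is $1$. On this event, $1-u_{1,t}$ and $1+u_{2,t}$ each shrink by the factor $1-\eta$ at least once every three rounds, so their sums over $t$ are $\gO(\sqrt T)$. The losses of the two kernels up to round $t$ are therefore $t/3+\gO(\sqrt T)$ and $2t/3+\gO(\sqrt T)$. It follows that $w_{21,t}/w_{11,t}=\gO(e^{-\eta t/3})$, and hence $\sum_t|1-\hat y_{1,t}|=\gO(\sqrt T)$. The realized regret is $T/9+\gO(\sqrt T)$, which exceeds the bound for large $T$.

\medskip\noindent
\textbf{Absolute values in $C$.} Take $N=T=\eta=\eta_1=1$, $\epsilon=2$ and the label $-1$. The optimal coefficient is $-1$ and the regret is $1/4$. With the signed value $C=-1$, the right side of \eqref{eq:main} would be $-1/2$.

\medskip\noindent
\textbf{Bounds at the iterates.} Take $N=1$, $T=2$, $\eta=4$ and both labels equal to $1$, and add $A\max\{0,u-1\}^2$ to the loss, where $A>0$. One can take $C=1$, and the bounds in (as2) hold on the ball of radius $C$. However, $u_{1,2}=2$, so the regret is $1/2+A$. The right side of \eqref{eq:main} does not depend on $A$.

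\section{Conclusions}
The regret bound of POF-MKL does not require uniform kernel approximation. Two standard telescoping arguments and one scalar moment estimate prove it with the original constants and a smaller, dimension-free failure probability. The moment estimate does not involve the algorithm, so it is also available in other RF analyses whose comparator is a fixed kernel expansion.

\appendix

\section{Proof of Theorem \ref{th:client}}\label{app:client}
Apply $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, to the update \eqref{eq:hedge}. Since the losses lie in $[0,1]$,
\begin{align*}
\frac{W_{k,t+1}}{W_{k,t}}\le1-\eta_k\sum_{i=1}^N\frac{w_{ik,t}}{W_{k,t}}\ell_{ik,t}(\vtheta_{i,t})+\frac{\eta_k^2}{2}
\le\exp\left(-\eta_k\gL(\hat y_{k,t},y_{k,t})+\frac{\eta_k^2}{2}\right).
\end{align*}
The second step uses the convexity in \eqref{eq:scalar} and $1+u\le e^u$. Multiply over $t$ and use $W_{k,1}=N$. For every $i$,
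\begin{align*}
-\eta_k\sum_{t=1}^T\ell_{ik,t}(\vtheta_{i,t})=\ln w_{ik,T+1}\le\ln W_{k,T+1}\le\ln N-\eta_k\sum_{t=1}^T\gL(\hat y_{k,t},y_{k,t})+\frac{\eta_k^2}{2}T .
\end{align*}
Rearranging and dividing by $\eta_k$ gives the theorem. \qed

\section{Proof of Theorem \ref{th:server}}\label{app:server}
Only the kernel $i^*$ appears in this appendix, so its index is omitted. Let $h(\vdelta)=\frac1D\sum_{j=1}^D\cos(\vrho_j^\top\vdelta)-\kappa(\vdelta)$ be the kernel error at $\vdelta$, and let $v=\min\{1,4\sigma^2\}$.

\begin{lemma}\label{lem:avg}
Let $Z=\sum_r\beta_r|h(\vdelta_r)|$ be a finite sum, where the points $\vdelta_r$ and the weights $\beta_r\ge0$ are nonrandom, $\|\vdelta_r\|\le2$ and $\sum_r\beta_r\le1$. Then, for every $\epsilon>0$,
\begin{align*}
\Pr(Z>\epsilon)\le\frac{32v}{D\epsilon^2}\exp\left(-\frac{D\epsilon^2}{8}\right).
\end{align*}
\end{lemma}

\begin{proof}
Since $Z\le2$, we may assume $\epsilon\le2$. Put $a=D\epsilon^2/16$ and $\psi(s)=\cosh(D\epsilon s/4)-1$.

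Fix $\vdelta$ with $\|\vdelta\|\le2$. The variable $X=\cos(\vrho^\top\vdelta)-\kappa(\vdelta)$ has mean zero and satisfies $|\epsilon X/4|\le1$. A variance is at most the mean squared distance to any constant. Hence the bounds $|\cos(\vrho^\top\vdelta)|\le1$ and $|\cos(\vrho^\top\vdelta)-1|\le2\|\vrho\|$ give $\E X^2\le v$. By independence and the inequality $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{align*}
\E\,e^{\pm D\epsilon h(\vdelta)/4}=\big(\E\,e^{\pm\epsilon X/4}\big)^D\le\left(1+\frac{v\epsilon^2}{16}\right)^D\le e^{va}\le1+v(e^a-1),
\end{align*}
where the last step uses convexity of the exponential and $0\le v\le1$. Averaging the two signs gives $\E\,\psi(h(\vdelta))\le v(e^a-1)$.

The function $\psi$ is even and convex with $\psi(0)=0$, so $\psi(Z)\le\sum_r\beta_r\psi(h(\vdelta_r))$. Therefore $\E\,\psi(Z)\le v(e^a-1)$ as well. On the other hand,
\begin{align*}
\psi(\epsilon)=\tfrac12\big(e^{2a}-e^{-2a}\big)^2\ge\tfrac12\big(e^{2a}-e^{a}\big)^2=\tfrac12e^{2a}(e^a-1)^2\ge\tfrac a2\,e^{2a}(e^a-1).
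\end{align*}
As $\psi$ is nonnegative and increasing on $[0,\infty)$, Markov's inequality gives $\Pr(Z>\epsilon)\le\E\,\psi(Z)/\psi(\epsilon)\le2ve^{-2a}/a$. This is the stated bound.
\end{proof}

To prove the theorem, take the comparator $\vtheta^*=\sum_{t,k}\alpha^*_{k,t}\vz(\vx_{k,t})$. Since $\|\vz(\vx)\|=1$ and $|\kappa|\le1$, definition \eqref{eq:C} shows that $\|\vtheta^*\|\le C$, and that $\vz(\vx)^\top\vtheta^*$ and $f^*(\vx)$ lie in $[-C,C]$ for every $\vx$.

\medskip\noindent
\textbf{RF approximation.} By \eqref{eq:inner} and the Lipschitz property in \eqref{eq:scalar},
\begin{align}
\sum_{t,k}\Big(\ell_{k,t}(\vtheta^*)-\gL(f^*(\vx_{k,t}),y_{k,t})\Big)\le L\sum_{t,k}\sum_{t',k'}|\alpha^*_{k',t'}|\,\big|h(\vx_{k,t}-\vx_{k',t'})\big|\le\epsilon LKTC. \label{eq:approx}
\end{align}
The last inequality holds with probability at least $1-\gamma$. This is Lemma \ref{lem:avg} with the points $\vx_{k,t}-\vx_{k',t'}$, which have norm at most $2$, and the weights $|\alpha^*_{k',t'}|/(KTC)$, which sum to at most $1$. (If $C=0$, both sides of that inequality are zero.) The bins do not enter \eqref{eq:approx}.

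\medskip\noindent
\textbf{Sampled updates.} Fix the features, and let $\E_t$ denote expectation given the bins drawn before round $t$. Under this conditioning, $\vtheta_t$, $\vtheta^*$ and $p_{k,t}$ are constants. From \eqref{eq:ogd}, $\E_t\,\vg_t=\frac1K\sum_k\nabla\ell_{k,t}(\vtheta_t)$. Convexity of $\|\cdot\|^2$ and (as2) give $\E_t\|\vg_t\|^2\le\frac1K\sum_kL^2/p_{k,t}$. Using (as1) and then expanding $\|\vtheta_t-\eta\vg_t-\vtheta^*\|^2$,
\begin{align*}
\sum_{k}\big(\ell_{k,t}(\vtheta_t)-\ell_{k,t}(\vtheta^*)\big)&\le K\,\E_t\big[\vg_t^\top(\vtheta_t-\vtheta^*)\big]\\
&=\frac{K}{2\eta}\,\E_t\big[\|\vtheta_t-\vtheta^*\|^2-\|\vtheta_{t+1}-\vtheta^*\|^2+\eta^2\|\vg_t\|^2\big].
\end{align*}
Take $\E_{\gS}$ and sum over $t$. The squared distances telescope and $\|\vtheta_1-\vtheta^*\|\le C$, so
\begin{align}
\E_{\gS}\sum_{t,k}\big(\ell_{k,t}(\vtheta_t)-\ell_{k,t}(\vtheta^*)\big)\le\frac{KC^2}{2\eta}+\frac\eta2\sum_{t,k}\E_{\gS}\!\left[\frac{L^2}{p_{k,t}}\right]. \label{eq:descent}
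\end{align}

\medskip\noindent
\textbf{Kernel combination.} The remaining part of the regret, $\sum_{t,k}\big(\gL(\hat y_{k,t},y_{k,t})-\ell_{k,t}(\vtheta_t)\big)$, is at most $\sum_k\gR_{k,T}$, which Theorem \ref{th:client} bounds for every outcome. Adding this bound to \eqref{eq:approx} and \eqref{eq:descent} gives \eqref{eq:main}. Finally, the inequality in \eqref{eq:prob} holds because $32v/D\le2^7\sigma^2$ and $8\le4(d+2)$. \qed

\end{document}
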